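# OPTIMAL PROGRAMS FOR DISCRETE-TIME, STOCHASTIC SYSTEMS WITHOUT PERFECT RECALL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when finite horizon stochastic systems, with upper semicontinuous compact-valued dynamics and upper semicontinuous utilities having an integrable majorant, possess optimal programs if the information σ-fields need not increase. Call a sequence of σ-fields stable if every event that is almost known throughout a period is close to an event that is exactly known throughout it. For every feasible problem to be solvable, the intersections of consecutive σ-fields at the decision times must form a stable sequence. We prove the converse for Gaussian information, where stability means that certain sums of subspaces are closed. For controlled systems we also prove it for products of finite information structures. No convexity or absolute continuity is assumed. For a Matérn process of smoothness $\nu$, seen through a sliding window of length $m$ over a horizon $N$ with $1<m\le N-1$, existence can fail exactly when $m$ and $\nu$ are both integers.

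2020 *Mathematics Subject Classification*: 93E20, 49J55, 60G15

*Key words*: optimal program, imperfect recall, conditional expectation, Friedrichs angle, ultrapower

**1. Introduction.** Papageorgiou [15] studied systems $x_k\in F_k(\omega,x_{k-1})$ in which the state $x_k$, the multifunction $F_k$ and the utility at time $k$ are measurable for a σ-field $\Sigma_k$. He characterized optimal programs by Bellman's equation and obtained optimal policies for a related control problem; see also Evstigneev [6]. The σ-fields there increase. In this paper we keep the hypotheses on the data, drop monotonicity, and ask for which sequences $\{\Sigma_k\}$ every feasible problem has a solution.

We answer this for all Gaussian information patterns (Theorems 4.1 and 5.1). If $\Sigma_k$ is generated by a closed subspace $H_k$ of a separable Gaussian space, the criterion is that

$$(H_i\cap H_{i+1})^\perp+\dots+(H_j\cap H_{j+1})^\perp$$

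be closed for every block $i,\dots,j+1$ of decision times. If the utilities may depend on two consecutive states and on unobserved randomness, the criterion is that all sums $H_i^\perp+\dots+H_j^\perp$ be closed (Theorem 3.1). Both are instances of a stability condition which is necessary for arbitrary σ-fields. For the control problem and for transition utilities, we show that it is also sufficient on countable products of finite information structures.

Without recall, our problems are team problems. The general existence theory for nonconvex teams with non-nested information rests on absolute continuity of the joint law of the observations with respect to a product measure, possibly after conditioning on a common observation. See Milgrom-Weber [13], Gupta-Yüksel-Başar-Langbort [7], Yüksel [22], Saldi [16] and the survey [17]. Einy-Haimanko [4] replace absolute continuity by concavity. For singular information, Stinchcombe [20] studies the discontinuity of payoffs, and Hellman-Levy [8] relate the existence of equilibria with purely atomic types to smoothness of the common knowledge relation.

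Our criterion goes beyond this theory already for two stages. Let $(\xi_n,\eta_n)$, $n\ge1$, be independent Gaussian pairs with standard marginals and correlations $\rho_n\in[0,1)$. Let one decision depend on $(\xi_n)$ and the other on $(\eta_n)$. Absolute continuity requires $\sum\rho_n^2<\infty$, and joint weak continuity of the payoffs requires $\rho_n\to0$. By Theorem 3.1, the exact condition for existence is $\sup\rho_n<1$.

The proof takes a limit of a maximizing sequence in an ultrapower, as Elek-Szegedy [5] do for hypergraphs. We then reproduce its two-stage laws by mixing ordinary programs. This uses a recursion in the spirit of the common information method of Nayyar-Mahajan-Teneketzis [14].

**2. Preliminaries.** Let $\Omega$ be a Polish space, $\mu$ a Borel probability and $\Sigma$ the completed Borel σ-field. All sub-σ-fields contain the null sets. We write $E^{\mathcal F}$ for conditional expectation, $L^0(\mathcal F,X)$ for the $\mathcal F$-measurable maps into a Polish space $X$, and $\mathcal K(X)$ for the nonempty compact subsets of $X$ with the Hausdorff metric.

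We use two consequences of the measurable projection theorem [1]. If $g$ is $\mathcal F\times B(X)$-measurable, then $\sup_xg(\cdot,x)$ is $\mathcal F$-measurable. A multifunction with nonempty compact values and graph in $\mathcal F\times B(X)$ belongs to $L^0(\mathcal F,\mathcal K(X))$.

Put $d(S,\mathcal F)=\inf\{\mu(S\triangle S'):S'\in\mathcal F\}$. For a finite sequence $\{\mathcal F_k\}$ put $\mathcal F_{ij}=\mathcal F_i\cap\dots\cap\mathcal F_j$.

**Definition.** The sequence $\{\mathcal F_k\}$ is *stable* if, for all $i\le j$ and all sequences of events $S_n$,

$$d(S_n,\mathcal F_k)\to0\ \text{ for }k=i,\dots,j\quad\Longrightarrow\quad d(S_n,\mathcal F_{ij})\to0 .$$

By induction on $j$, a sequence is stable if and only if all the pairs $(\mathcal F_{ij},\mathcal F_{j+1})$ are stable. Increasing sequences are stable.

We consider two kinds of information.

$H(G)$: $\Omega=\mathbb R^d$, $1\le d\le\infty$, and $\mu$ is the standard Gaussian measure. Each $\Sigma_k$ is the σ-field $\sigma(H_k)$ generated by a closed subspace $H_k$ of $H$, the closed span of the coordinates in $L^2(\mu)$.

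$H(P)$: $(\Omega,\mu)$ is the product of finite probability spaces $\Omega_n$, $n\ge1$, without null points. Each $\Sigma_k$ is a product $\bigotimes_n\Sigma_k^n$ of fields on the factors.

In either case we call a σ-field of the indicated form *admissible*. By von Neumann's theorem, $(E^{\mathcal A}E^{\mathcal B})^p\to E^{\mathcal A\cap\mathcal B}$ strongly. Hence under $H(P)$ admissible σ-fields are intersected factor by factor.

Under $H(G)$ we use the second quantization $\Gamma(R)$ of a contraction $R$ on $H$ (Janson [9], Chapter 4). The map $\Gamma$ is multiplicative and strongly continuous, and takes orthogonal sums to tensor products. The operator $\Gamma(R)$ preserves the $s$-th Wiener chaos and has norm at most $\|R\|^s$ on it. For the orthogonal projection $P_V$ we have $\Gamma(P_V)=E^{\sigma(V)}$. In particular $\sigma(A)\cap\sigma(B)=\sigma(A\cap B)$.

The cosine of the Friedrichs angle is $\rho(A,B)=\|P_AP_B-P_{A\cap B}\|$. It is the supremum of $\langle a,b\rangle$ over the unit balls of $A\ominus(A\cap B)$ and $B\ominus(A\cap B)$. Moreover $\rho(A,B)=\rho(A^\perp,B^\perp)$, and this number is less than $1$ exactly when $A^\perp+B^\perp$ is closed (Deutsch [3]).

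**Proposition 2.1.** *If $H(G)$ holds, then $\{\Sigma_k\}$ is stable if and only if $H_i^\perp+\dots+H_j^\perp$ is closed for all $i\le j$.*

Proof. Consider first $\mathcal A=\sigma(A)$ and $\mathcal B=\sigma(B)$, with $C=A\cap B$ and $\mathcal C=\sigma(C)$. If $\rho=\rho(A,B)<1$, then $P_AP_B=I_C\oplus R$ with $\|R\|=\rho$. Hence $\|E^{\mathcal A}E^{\mathcal B}-E^{\mathcal C}\|\le\rho$, and so

$$(1-\rho)\|f-E^{\mathcal C}f\|_2\le\|f-E^{\mathcal A}E^{\mathcal B}f\|_2\le\|f-E^{\mathcal A}f\|_2+\|f-E^{\mathcal B}f\|_2 .$$

Thus the pair is stable. If $\rho=1$, take unit vectors $a_n\in A\ominus C$ and $b_n\in B$ with $\|a_n-b_n\|\to0$. The events $\{a_n>0\}$ lie in $\mathcal A$, approach $\mathcal B$, and are at distance $1/2$ from $\mathcal C$.

So the sequence is stable exactly when all the sums $(H_i\cap\dots\cap H_j)^\perp+H_{j+1}^\perp$ are closed. The first summand is the closure of $H_i^\perp+\dots+H_j^\perp$, and induction on $j$ finishes the proof.

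Q.E.D.

**Remark:** Under $H(G)$ with $d<\infty$, every sequence is stable. The same holds under $H(P)$ if the probability spaces $\Omega_n$ and the fields $\Sigma_k^n$ do not depend on $n$. Indeed, on one factor $E^{\mathcal A}E^{\mathcal B}=I\oplus R$ with $\|R\|<1$, and this bound passes to tensor powers (compare Witsenhausen [21]).

Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and let $(\hat\Omega,\hat\Sigma,\hat\mu)$ be the ultrapower of $(\Omega,\Sigma,\mu)$ with its Loeb measure (see [11], [5]). We need the following standard facts.

- Random variables $z_n$ with values in a fixed compact metric space have an ultralimit $[z_n]$ on $\hat\Omega$. Ultralimits commute with continuous maps. Every bounded random variable on $\hat\Omega$ is a.e. the ultralimit of a uniformly bounded sequence, and $\int[f_n]\,d\hat\mu=\lim_{\mathcal U}\int f_n\,d\mu$.
- If $\mathcal F^*$ is generated by the ultralimits of $\mathcal F$-measurable sequences, then $E^{\mathcal F^*}[f_n]=[E^{\mathcal F}f_n]$.
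- By tightness, the identity of $\Omega$ has an ultralimit $\hat\omega$, whose law is $\mu$. A constant bounded sequence satisfies $[f]=f(\hat\omega)$.

We identify $f$ with $f(\hat\omega)$, so that $\mathcal F\subseteq\mathcal F^*$.

**3. Systems with transition utilities.** Let $\Sigma_0,\dots,\Sigma_N$, $N\ge1$, be sub-σ-fields. We begin with the problem

$$J(x)=\int_\Omega\sum_{k=1}^NW_k(\omega,x_{k-1}(\omega),x_k(\omega))\,d\mu\to\sup=M,\qquad x_k\in L^0(\Sigma_k,X_k).\tag{1}$$

$H(W)$: $X_0,\dots,X_N$ are nonempty compact metric spaces, and $W_k:\Omega\times X_{k-1}\times X_k\to[-\infty,\infty)$ satisfies

- (a) $W_k$ is $\Sigma\times B(X_{k-1})\times B(X_k)$-measurable,
- (b) $W_k(\omega,\cdot,\cdot)$ is upper semicontinuous (u.s.c.),
- (c) $W_k(\omega,x,y)\le\varphi(\omega)$ for some integrable $\varphi$.

The obstruction to existence adapts the link between almost invariant sets and non-closed groups of coboundaries (Schmidt [18]). Let $\mathcal G(\mathcal F)=L^0(\mathcal F,\{-1,1\})$. This is a Polish group under multiplication and the $L^1$ metric.

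**Proposition 3.1.** *If a pair $(\mathcal A,\mathcal B)$ is not stable, then there is $\tau\in\mathcal G(\mathcal A\vee\mathcal B)$ such that the supremum of $\int\tau ab\,d\mu$ over $a\in\mathcal G(\mathcal A)$, $b\in\mathcal G(\mathcal B)$ equals $1$ and is not attained.*

Proof. It suffices to show that the continuous homomorphism $(a,b)\mapsto ab$ does not have closed range. Suppose it does. Then it is open onto its range, by the open mapping theorem for Polish groups.

Let $S_n$ approach both $\mathcal A$ and $\mathcal B$. Choose $a_n\in\mathcal G(\mathcal A)$ and $b_n\in\mathcal G(\mathcal B)$ whose distances from $2\chi_{S_n}-1$ tend to $0$. Then $a_nb_n\to1$, so $a_nb_n=a_n'b_n'$ with $(a_n',b_n')\to(1,1)$ in $\mathcal G(\mathcal A)\times\mathcal G(\mathcal B)$. The function $a_na_n'=b_nb_n'$ is $\mathcal A\cap\mathcal B$-measurable. Hence $d(S_n,\mathcal A\cap\mathcal B)\to0$, and the pair is stable, a contradiction.

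Q.E.D.

For the converse we enlarge each admissible $\mathcal F$ to a σ-field $T(\mathcal F)$ on $\hat\Omega$. Under $H(G)$ let

$$T(\sigma(V))=\bigcap\{\sigma(D^\perp)^*:D\subseteq V^\perp,\ \dim D<\infty\}.$$

Under $H(P)$, for $\mathcal F=\bigotimes\mathcal F^n$, let $\mathcal F^{(n)}$ be generated by $\mathcal F^n$ and all coordinates other than the $n$-th. Put $T(\mathcal F)=\bigcap_n(\mathcal F^{(n)})^*$.

In both cases $T$ is monotone and $\mathcal F^*\subseteq T(\mathcal F)$. Also

$$E^{T(\mathcal F)}u=E^{\mathcal F}u\qquad\text{for }u\in L^\infty(\Sigma).\tag{2}$$

Under $H(G)$ this follows from $\Gamma(P_{D^\perp})\to\Gamma(P_V)$ as $D$ increases in $V^\perp$. Under $H(P)$, $E^{T(\mathcal F)}$ is the product of the commuting projections $E^{(\mathcal F^{(n)})^*}$. So (2) holds for functions of finitely many coordinates, and then by density.

Applying (2) to products $tu$ with $t\in L^\infty(T(\mathcal C))$, we obtain for admissible $\mathcal C\subseteq\mathcal A$

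$$E^{T(\mathcal A)}L^2(T(\mathcal C)\vee\Sigma)\subseteq L^2(T(\mathcal C)\vee\mathcal A).\tag{3}$$

The next proposition is the main step.

**Proposition 3.2.** *Assume $H(G)$ or $H(P)$. Let $(\mathcal A,\mathcal B)$ be a stable pair of admissible σ-fields and $\mathcal C=\mathcal A\cap\mathcal B$. If $f\in L^\infty(T(\mathcal A))$, then $E^{T(\mathcal B)\vee\Sigma}f$ is $T(\mathcal C)\vee\mathcal A$-measurable.*

Proof under $H(G)$. Let $A$, $B$ and $C=A\cap B$ be the corresponding subspaces. By Proposition 2.1, $\rho=\rho(A^\perp,B^\perp)<1$ and $C^\perp=A^\perp+B^\perp$.

For a finite-dimensional $K\subseteq C^\perp$ put $Q_K=E^{\sigma(K^\perp)^*}$. Let $h_\alpha$ be the normalized Hermite polynomials in an orthonormal basis of $K$. They are independent of $\sigma(K^\perp)^*$. Therefore

$$\mathcal P_r(K)=\Big\{\sum_{|\alpha|\le r}h_\alpha g_\alpha:\ g_\alpha\in L^2(\sigma(K^\perp)^*)\Big\}$$

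is a closed subspace of $L^2(\hat\mu)$, its summands are orthogonal, and

$$\operatorname{dist}(g,\mathcal P_r(K))^2=\|g\|_2^2-\sum_{|\alpha|\le r}\|Q_K(h_\alpha g)\|_2^2.\tag{4}$$

The space $\mathcal P_r(K)$ does not depend on the basis. It decreases as $K$ increases, because polynomials in the additional variables can be absorbed in the coefficients. Put $\mathcal P_r=\bigcap_K\mathcal P_r(K)$.

*Step 1: $\mathcal P_r\subseteq L^2(T(\mathcal C)\vee\Sigma)$.* The argument is modelled on the description of Fock representations by a number operator [2].

Let $\mathcal R_r$ be the closed span of the products $pt$, where $t\in L^2(T(\mathcal C))$ and $p$ is a polynomial of degree at most $r$ in elements of $C^\perp$. Then $\mathcal R_r\subseteq\mathcal P_r$, and it suffices to prove equality. Suppose that $0\ne g\in\mathcal P_r$ is orthogonal to $\mathcal R_r$. Among all $K$, all orthonormal bases and all nonzero coefficients $g_\alpha$ of $g$, choose one with $|\alpha|$ maximal. This is possible since $|\alpha|\le r$.

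Given $K'\supseteq K$, extend the basis and expand $g=\sum h_\beta h'_\gamma g_{\beta\gamma}$, where the $h'_\gamma$ are Hermite polynomials on $K'\ominus K$. By uniqueness of the coefficients and maximality,

$$g_\alpha=\sum_\gamma h'_\gamma g_{\alpha\gamma}=g_{\alpha0}.$$

So $g_\alpha$ is $\sigma(K'^\perp)^*$-measurable for every such $K'$, that is, $T(\mathcal C)$-measurable. Then $h_\alpha g_\alpha\in\mathcal R_r$ and $0=\langle g,h_\alpha g_\alpha\rangle=\|g_\alpha\|_2^2$, a contradiction.

*Step 2: if $g\in L^\infty(T(\mathcal B))$, then $E^{T(\mathcal A)}g\in L^2(T(\mathcal C)\vee\mathcal A)$.* Let $O=A^\perp\cap B^\perp$. Take finite-dimensional $D_0\subseteq O$, $D_1\subseteq A^\perp\ominus O$ and $D_2\subseteq B^\perp\ominus O$, and set

$$D=D_0+D_1,\qquad D'=D_0+D_2,\qquad K=D+D'.$$

Then $D\cap D'=D_0$, so $\rho(D^\perp,D'^\perp)=\rho(D,D')\le\rho$. Thus $P_{D^\perp}P_{D'^\perp}=I_{K^\perp}\oplus R$ with $\|R\|\le\rho$. Its second quantization preserves the Hermite degree in the variables of $K$, and has norm at most $\rho^s$ in degree $s$.

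Write $g=[g_n]$ and apply this to each $g_n$. The right side of (4) commutes with ultralimits of uniformly bounded sequences, as one sees by truncating the finitely many $h_\alpha$. Since $Q_{D'}g=g$, we get

$$\operatorname{dist}(Q_Dg,\mathcal P_r(K))\le\rho^{r+1}\|g\|_2 .$$

Now let $D_0,D_1,D_2$ increase. Then $D$ eventually contains any given finite-dimensional subspace of $A^\perp$. The same is true of $K$ in $A^\perp+B^\perp=C^\perp$. Decreasing nets of orthogonal projections converge strongly, so

$$\operatorname{dist}(E^{T(\mathcal A)}g,\mathcal P_r)\le\rho^{r+1}\|g\|_2 .$$

Letting $r\to\infty$ and using Step 1 gives $E^{T(\mathcal A)}g\in L^2(T(\mathcal C)\vee\Sigma)$. Apply $E^{T(\mathcal A)}$ once more and use (3).

*Step 3.* The products $guw$, with $g\in L^\infty(T(\mathcal B))$, $u\in L^\infty(\mathcal A)$ and $w\in L^\infty(\sigma(O))$, are total in $L^2(T(\mathcal B)\vee\Sigma)$. By (2), $w$ is independent of $T(\sigma(O^\perp))$, which contains $T(\mathcal A)$ and $T(\mathcal B)$. Hence

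$$E^{T(\mathcal A)}(guw)=\Big(\int w\,d\mu\Big)\,u\,E^{T(\mathcal A)}g\in L^2(T(\mathcal C)\vee\mathcal A).$$

It follows that the $T(\mathcal A)$-measurable function $f-E^{T(\mathcal C)\vee\mathcal A}f$ is orthogonal to $L^2(T(\mathcal B)\vee\Sigma)$. Since $T(\mathcal C)\vee\mathcal A\subseteq T(\mathcal B)\vee\Sigma$, the assertion follows.

Proof under $H(P)$. Let $a_n=E^{(\mathcal A^{(n)})^*}$ and $a_{>m}=\prod_{n>m}a_n$. Define $b_n,b_{>m}$ and $c_n,c_{>m}$ likewise from $\mathcal B$ and $\mathcal C$. Operators belonging to different coordinates commute.

The operator $b_{>m}$ is the conditional expectation on $T(\mathcal B)\vee\sigma(\omega_1,\dots,\omega_m)$. Indeed, it fixes the functions measurable for this σ-field. Conversely, let $v=[v_l]$ be fixed by $b_{>m}$. Freezing the first $m$ coordinates of each $v_l$ at a value $s$ gives an ultralimit $v^s$ fixed by every $b_n$. We have $v=v^s$ on the event $\{(\omega_1,\dots,\omega_m)=s\}$, and there are finitely many $s$.

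Consequently $b_{>m}\to E^{T(\mathcal B)\vee\Sigma}$ strongly, and similarly $c_{>m}\to E^{T(\mathcal C)\vee\Sigma}$. In particular $E^{T(\mathcal B)\vee\Sigma}$ commutes with every $a_n$. So $g=E^{T(\mathcal B)\vee\Sigma}f$ is $T(\mathcal A)$-measurable. We may assume $0\le f\le1$.

By stability, for each $\varepsilon>0$ there is $\kappa$ such that $d(S,\mathcal C)\le\varepsilon+\kappa(d(S,\mathcal A)+d(S,\mathcal B))$ for all $S\in\Sigma$. For $0\le u\le1$ we have

$$\|u-E^{\mathcal C}u\|_1\le2\int_0^1d(\{u>t\},\mathcal C)\,dt,\qquad\int_0^1d(\{u>t\},\mathcal A)\,dt\le\|u-E^{\mathcal A}u\|_1,$$

and the same for $\mathcal B$. Therefore

$$\|u-E^{\mathcal C}u\|_1\le2\varepsilon+2\kappa\big(\|u-E^{\mathcal A}u\|_1+\|u-E^{\mathcal B}u\|_1\big).$$

Write $g=[g_l]$ with $0\le g_l\le1$. Apply the last inequality to $g_l$ as a function of the coordinates $m+1,\dots,m'$, and integrate over the other coordinates. Passing to the ultralimit and then letting $m'\to\infty$ gives

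$$\|g-c_{>m}g\|_1\le2\varepsilon+2\kappa\|g-b_{>m}g\|_1 .$$

Let $m\to\infty$ and then $\varepsilon\downarrow0$. We find that $g$ is $T(\mathcal C)\vee\Sigma$-measurable. Since $g=E^{T(\mathcal A)}g$, (3) completes the proof.

Q.E.D.

We can now return from the ultrapower to ordinary programs.

**Proposition 3.3.** *Assume $H(G)$ or $H(P)$, let $\{\Sigma_k\}_{k=0}^N$ be stable, and let $\hat x_k\in L^0(T(\Sigma_k),X_k)$. Then there are a probability space $\Theta$ and measurable maps $x_k:\Omega\times\Theta\to X_k$ such that*

- *(i) $x_k(\cdot,\theta)\in L^0(\Sigma_k,X_k)$ for every $\theta$,*
- *(ii) under the product measure, $(\omega,x_{k-1},x_k)$ has the law of $(\hat\omega,\hat x_{k-1},\hat x_k)$ for $k=1,\dots,N$.*

Proof. Let $\Sigma_{N+1}$ be the trivial σ-field and $\hat x_{N+1}=0$. The longer sequence is still stable. We first construct rows $Z_k=(z_{0k},\dots,z_{kk})$, $0\le k\le N+1$, on $\hat\Omega$. The entry $z_{ik}$ will be $T(\Sigma_{ik})$-measurable, with $z_{kk}=\hat x_k$ and the other entries real.

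Start with $Z_0=\hat x_0$ and suppose that $Z_k$ is given. Since $\Sigma_{0k}\subseteq\dots\subseteq\Sigma_{kk}$, the vector $(z_{0k},\dots,z_{ik})$ is $T(\Sigma_{ik})$-measurable. Consider its regular conditional law given $\mathcal M=T(\Sigma_{k+1})\vee\Sigma$. By Proposition 3.2 for the pair $(\Sigma_{ik},\Sigma_{k+1})$, this random measure is $T(\Sigma_{i,k+1})\vee\Sigma_{ik}$-measurable.

A random element of a Polish space involves only countably many events from each of these two σ-fields. So the conditional law equals

$$\Lambda_{ik}(\xi_{ik}(\hat\omega),z_{i,k+1})\quad\text{a.e.},$$

where $\Lambda_{ik}$ is a Borel kernel, $\xi_{ik}\in L^0(\Sigma_{ik},\mathbb R)$ and $z_{i,k+1}\in L^0(T(\Sigma_{i,k+1}),\mathbb R)$. This defines $Z_{k+1}$. Note that $(\hat\omega,Z_{k+1})$ is $\mathcal M$-measurable.

Disintegrate $\Lambda_{ik}$ over its first $i$ components, and represent the resulting kernel as an image of Lebesgue measure on $[0,1]$ (see [10]). We obtain a Borel map $\psi_{ik}$ such that the conditional law of $z_{ik}$, given $\mathcal M$ and $z_{0k},\dots,z_{i-1,k}$, is the image of Lebesgue measure under

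$$t\mapsto\psi_{ik}(\xi_{ik}(\hat\omega),z_{i,k+1},z_{0k},\dots,z_{i-1,k},t).$$

Now we go backwards. Let $\Theta$ carry a copy $Z'_{N+1}$ of $Z_{N+1}$ and uniform variables $t_{ik}$, all independent. On $\Omega\times\Theta$ define, for $k=N,\dots,0$ and $i=0,\dots,k$,

$$z'_{ik}=\psi_{ik}(\xi_{ik}(\omega),z'_{i,k+1},z'_{0k},\dots,z'_{i-1,k},t_{ik}).$$

By (2), $T(\Sigma_{N+1})$ is independent of $\Sigma$. Hence $(\omega,Z'_{N+1})$ has the law of $(\hat\omega,Z_{N+1})$. If $(\omega,Z'_{k+1})$ has the law of $(\hat\omega,Z_{k+1})$, then by the choice of the $\psi_{ik}$ the triple $(\omega,Z'_{k+1},Z'_k)$ has the law of $(\hat\omega,Z_{k+1},Z_k)$. So $x_k=z'_{kk}$ satisfies (ii).

For fixed $\theta$, the row $Z'_{N+1}$ is constant. Since $\Sigma_{i,k+1}\subseteq\Sigma_{ik}$ and $\Sigma_{lk}\subseteq\Sigma_{ik}$ for $l<i$, the recursion shows that $z'_{ik}(\cdot,\theta)$ is $\Sigma_{ik}$-measurable. This gives (i).

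Q.E.D.

**Theorem 3.1.** *If $H(G)$ or $H(P)$ holds, then the supremum in (1) is attained for all data satisfying $H(W)$ if and only if $\{\Sigma_k\}_{k=0}^N$ is stable. Necessity holds for arbitrary σ-fields.*

Proof. $\Downarrow$: Suppose that a pair $(\Sigma_{ij},\Sigma_{j+1})$ is not stable, and take $\tau$ from Proposition 3.1. Let $X_k=\{-1,1\}$. Put $W_k=-|x-y|$ for $i<k\le j$, $W_{j+1}=\tau(\omega)xy$, and $W_k=0$ otherwise. Then $M=1$. A maximizer would satisfy $x_i=\dots=x_j\in\mathcal G(\Sigma_{ij})$ and $\tau x_jx_{j+1}=1$, which is impossible.

$\Uparrow$: We may assume $M>-\infty$. Let $x^n$ be a maximizing sequence and $\hat x_k=[x_k^n]$. Then $\hat x_k$ is $T(\Sigma_k)$-measurable. For $z\in X_{k-1}\times X_k$ put

$$W_k^m(\omega,z)=\max\Big\{-m,\ \sup_{z'}\big[W_k(\omega,z')-m\operatorname{dist}(z,z')\big]\Big\}.$$

These integrands decrease to $W_k$ and belong to $L^1(\mu;C(X_{k-1}\times X_k))$. Approximating them by simple functions in that space, we get

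$$M\le\lim_{\mathcal U}\int\sum_kW_k^m(\omega,x^n_{k-1},x^n_k)\,d\mu=\int\sum_kW_k^m(\hat\omega,\hat x_{k-1},\hat x_k)\,d\hat\mu .$$

By monotone convergence, Proposition 3.3 and Fubini's theorem,

$$M\le\int\sum_kW_k(\hat\omega,\hat x_{k-1},\hat x_k)\,d\hat\mu=\int_\Theta J(x(\cdot,\theta))\,d\theta .$$

The last integrand never exceeds $M$. So $x(\cdot,\theta)$ is optimal for almost every $\theta$.

Q.E.D.

**Remark:** Sufficiency needs some hypothesis on the information. Let $\gamma$ be the standard normal law. Let $\mu$ be the average of $\gamma\otimes\gamma$ and the copy of $\gamma$ on the diagonal of $\mathbb R^2$. The coordinates $s,t$ have maximal correlation $1/2$, so they generate a stable pair.

Let $x,y\in\{-1,1\}$. On the diagonal put $W_1=0$ if $x=y$ and $W_1=-\infty$ otherwise. Off the diagonal put $W_1=-e^{-(s-t)^2}xy$. A program of finite value has the form $(f(s),f(t))$, and

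$$J=-\tfrac12\iint e^{-(s-t)^2}f(s)f(t)\,d\gamma(s)\,d\gamma(t)<0,$$

because the kernel is strictly positive definite. Along a weakly null sequence of sign functions, $J\to0$.

**4. Multivalued stochastic systems.** From now on $N\ge2$, the $X_k$ are Polish spaces, and $\mathcal C_k=\Sigma_k\cap\Sigma_{k+1}$. Given $v_0\in L^0(\Sigma_0,X_0)$, the first problem of [15] is

$$\left|\begin{array}{l}\displaystyle\int_\Omega\sum_{k=0}^NL_k(\omega,x_k(\omega))\,d\mu\to\sup\\[2mm] \text{s.t. }x_0=v_0,\quad x_k\in L^0(\Sigma_k,X_k),\\ x_k(\omega)\in F_k(\omega,x_{k-1}(\omega))\ \ \mu\text{-a.e.},\quad k=1,\dots,N.\end{array}\right.\tag{5}$$

$H(F)$: $F_k:\Omega\times X_{k-1}\to\mathcal K(X_k)$ has graph in $\Sigma_k\times B(X_{k-1})\times B(X_k)$, and $F_k(\omega,\cdot)$ is u.s.c.

$H(L)$: $L_k:\Omega\times X_k\to\mathbb R$ is $\Sigma_k\times B(X_k)$-measurable and u.s.c. in $x$, and $L_k(\omega,x)\le\varphi(\omega)$ for some integrable $\varphi$.

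Without recall there may be no feasible program. We call (5) *always solvable* if it has an optimal program for every choice of spaces and data that satisfies these hypotheses and admits a feasible program.

Because $F_{k+1}$ is known at time $k+1$, the criterion will be weaker than that of Theorem 3.1. Call a pair $(\mathcal A,\mathcal B)$ *separated* if, whenever $S\in\mathcal A$, $S'\in\mathcal B$ and $\mu(S\cap S')=0$, some $R\in\mathcal A\cap\mathcal B$ satisfies $S\subseteq R\subseteq\Omega\setminus S'$ a.e. A pair is separated if one member contains the other. The next statement is a form of the positivity improving property of second quantization [19].

**Proposition 4.1.** *If $H(G)$ holds, then every pair $(\sigma(A),\sigma(B))$ is separated.*

Proof. Identify $h\in H$ with its vector of coefficients in $\Omega$. By the Cameron-Martin theorem, translation by $h$ preserves null sets, and for bounded $f$

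$$\tilde f(h):=\int f(\omega+h)\,d\mu=\int f\,e^{h-\|h\|^2/2}\,d\mu .$$

Events in $\sigma(V)$ are a.e. invariant under each translation from $V^\perp$. So for $a\in A^\perp$ and $b\in B^\perp$, the set $(S+a+b)\cap S'$ equals $(S\cap S')+b$ a.e., and is null.

Let $C=A\cap B$. Choose a countable subgroup $G$ of $A^\perp+B^\perp$ that is dense in $C^\perp$, and put $R=\bigcup_{v\in G}(S+v)$. Then $S\subseteq R$ and $\mu(R\cap S')=0$. For $f=\chi_R$, the function $\tilde f$ is continuous and $G$-periodic. Hence

$$\tilde f(h)=\tilde f(P_Ch)=\widetilde{E^{\sigma(C)}f}(h).$$

The exponentials are total in $L^2(\mu)$, so $R\in\sigma(C)$.

Q.E.D.

**Theorem 4.1.** *Assume either $H(G)$, or $H(P)$ with all pairs $(\Sigma_k,\Sigma_{k+1})$ separated. Then (5) is always solvable if and only if $\{\mathcal C_k\}_{k=1}^{N-1}$ is stable. Necessity holds for arbitrary σ-fields.*

Proof. $\Downarrow$: If stability fails, there are $1\le i<j\le N-1$ such that $(\Sigma_{ij},\mathcal C_j)$ is not stable. The function $\tau$ of Proposition 3.1 is then $\Sigma_j$-measurable.

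Let $X_j=\{-1,1\}^2$, let $X_k=\{-1,1\}$ for $i\le k<j$ and for $k=j+1$, and let the other spaces be singletons. Put

$$F_i\equiv X_i,\quad F_k(x)=\{x\}\ \ (i<k<j),\quad F_j(x)=\{x\}\times\{-1,1\},\quad F_{j+1}(x,y)=\{y\}.$$

Let $L_j=\tau(\omega)xy$ and let the other utilities vanish. The feasible $x_j$ are exactly the pairs in $\mathcal G(\Sigma_{ij})\times\mathcal G(\mathcal C_j)$. So no program is optimal.

$\Uparrow$: If the value is $-\infty$, every feasible program is optimal. So assume that it is finite, and discard the constant term $k=0$.

Let $\bar X_k$ be a metric compactification of $X_k$. Let $\Phi_k(\omega)$ be the closure of the graph of $F_k(\omega,\cdot)$ in $\bar X_{k-1}\times\bar X_k$. By the projection theorem, $\Phi_k$ is $\Sigma_k$-measurable. Since $F_k(\omega,\cdot)$ is u.s.c. with compact values,

$$x\in X_{k-1},\ (x,y)\in\Phi_k(\omega)\quad\Longrightarrow\quad y\in F_k(\omega,x).\tag{6}$$

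Extend $L_k$ to $\bar X_k$ by $\bar L_k(\omega,z)=\inf_m\sup_{x\in X_k}[L_k(\omega,x)-m\operatorname{dist}(z,x)]$. This extension is jointly measurable, u.s.c. in $z$, and at most $\varphi$.

Consider the unknowns $x_1,D_1,x_2,\dots,D_{N-1},x_N$, where $x_k\in L^0(\Sigma_k,\bar X_k)$ and $D_k\in L^0(\mathcal C_k,\mathcal K(\bar X_k))$. Maximize $\int\sum_{k\ge1}\bar L_k(\omega,x_k)\,d\mu$ subject to

$$(v_0,x_1)\in\Phi_1,\qquad x_k\in D_k,\qquad D_k\times\{x_{k+1}\}\subseteq\Phi_{k+1}\quad(1\le k<N).\tag{7}$$

Each constraint is measurable, is closed for fixed $\omega$, and involves at most two consecutive unknowns. Assigning utility $-\infty$ to violations gives a problem of type (1) for the admissible sequence $\Sigma_1,\mathcal C_1,\Sigma_2,\dots,\mathcal C_{N-1},\Sigma_N$.

This sequence is stable. Indeed, in any block with at least two terms, each $\Sigma_k$ contains a neighbouring term $\mathcal C_l$ of the block and can be omitted. So Theorem 3.1 gives a maximizer. It remains to show that (5) and (7) allow the same programs $\{x_k\}$.

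A solution of (7) is feasible for (5), by (6) and induction on $k$. Conversely, let $\{x_k\}$ be feasible for (5) and fix $1\le k<N$. For $U$ in a countable base of $\bar X_k$, the events

$$S_U=\{x_k\in U\}\in\Sigma_k,\qquad S'_U=\{(U\times\{x_{k+1}\})\cap\Phi_{k+1}=\emptyset\}\in\Sigma_{k+1}$$

are a.e. disjoint. By separation, choose $R_U\in\mathcal C_k$ with $S_U\subseteq R_U\subseteq\Omega\setminus S'_U$ a.e. Set

$$D_k(\omega)=\bar X_k\setminus\bigcup\{U:\omega\notin R_U\}.$$

This multifunction has compact values and graph in $\mathcal C_k\times B(\bar X_k)$. It contains $x_k$ outside a null set, on which we redefine it to be $\bar X_k$. For almost every $\omega$, if $x\in D_k(\omega)$, then $U\times\{x_{k+1}(\omega)\}$ meets $\Phi_{k+1}(\omega)$ for every basic neighbourhood $U$ of $x$. Since $\Phi_{k+1}(\omega)$ is closed, it contains $(x,x_{k+1}(\omega))$. Thus (7) holds.

Q.E.D.

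**5. Discrete-time, stochastic optimal control.** Let $Y_0,\dots,Y_N$ be Polish control spaces. The second problem of [15] is

$$\left|\begin{array}{l}\displaystyle\int_\Omega\sum_{k=0}^NL_k(\omega,x_k,u_k)\,d\mu\to\sup\\[2mm] \text{s.t. }x_0=v_0,\quad x_k\in L^0(\Sigma_k,X_k),\quad u_k\in L^0(\Sigma_k,Y_k),\\ u_k\in U_k(\omega,x_k)\ \ (k\le N),\quad x_{k+1}=f_k(\omega,x_k,u_k)\ \ (k<N)\quad\mu\text{-a.e.}\end{array}\right.\tag{8}$$

$H(f)$: $f_k:\Omega\times X_k\times Y_k\to X_{k+1}$ is $\Sigma_k$-measurable in $\omega$ and continuous in $(x,u)$.

$H(U)$: $U_k:\Omega\times X_k\to\mathcal K(Y_k)$ has graph in $\Sigma_k\times B(X_k)\times B(Y_k)$ and is u.s.c. in $x$.

$H(L)'$: $L_k$ is real-valued, $\Sigma_k\times B(X_k)\times B(Y_k)$-measurable and u.s.c. in $(x,u)$. For some integrable $\Sigma_k$-measurable $\varphi_k$, we have $L_k(\omega,x,u)\le\varphi_k(\omega)$ whenever $u\in U_k(\omega,x)$.

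"Always solvable" now refers to these hypotheses.

**Theorem 5.1.** *If $H(G)$ or $H(P)$ holds, then (8) is always solvable if and only if $\{\mathcal C_k\}_{k=0}^{N-1}$ is stable. Necessity holds for arbitrary σ-fields.*

Proof. $\Downarrow$: Suppose that $(\Sigma_{ij},\mathcal C_j)$ is not stable, where $0\le i<j\le N-1$, and take $\tau$ as before. Let $X_k=Y_k=U_k=\{-1,1\}$ and $v_0=1$. Put $f_i=f_j=u$, $f_k=x$ for $i<k<j$, and $f_k=1$ otherwise. Let $L_j=\tau(\omega)xu$ and let the other utilities vanish. The feasible pairs $(x_j,u_j)$ form the set $\mathcal G(\Sigma_{ij})\times\mathcal G(\mathcal C_j)$. So no policy is optimal.

$\Uparrow$: Replace $L_k$ by $\min(L_k,\varphi_k)$. In a feasible policy, $x_{k+1}$ is $\mathcal C_k$-measurable. Hence (8) is a problem of type (5) with the σ-fields

$$\Sigma_0,\ \Sigma_0,\ \mathcal C_0,\ \Sigma_1,\ \dots,\ \mathcal C_{N-1},\ \Sigma_N$$

and the states $x_0,\ (x_0,u_0,x_1),\ x_1,\ (x_1,u_1,x_2),\dots,\ x_N,\ (x_N,u_N)$. The transitions alternate between

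$$x\mapsto\{(x,u,f_k(\omega,x,u)):u\in U_k(\omega,x)\}\qquad\text{and}\qquad(x,u,y)\mapsto\{y\},$$

with the third component omitted for $k=N$. They satisfy $H(F)$.

Consecutive σ-fields in this list are comparable, hence separated. The intersections to be tested in Theorem 4.1 are $\mathcal C_0,\mathcal C_0,\dots,\mathcal C_{N-1},\mathcal C_{N-1}$, and they form a stable sequence. So Theorem 4.1 applies.

Q.E.D.

We close with a decision maker who remembers only the last $m$ units of time of a Matérn process.

**Theorem 5.2.** *Let $(\zeta_t)_{t\in\mathbb R}$ be a centered stationary Gaussian process with spectral density $(1+\lambda^2)^{-\nu-1/2}$, $\nu>0$. Let $\Sigma_k=\sigma(\zeta_t:k-m\le t\le k)$, where $m$ is real and $1<m\le N-1$. If $m$ and $\nu$ are both integers, then neither (5) nor (8) is always solvable. Otherwise both are.*

Proof. Realize the process so that $H(G)$ holds and the $\zeta_t$ span $H$. The map $h\mapsto(t\mapsto\langle h,\zeta_t\rangle)$ is an isomorphism of $H$ onto the Sobolev space $\mathcal H^s(\mathbb R)$, $s=\nu+\frac12$. It takes $H_k^\perp$ onto the functions vanishing on $[k-m,k]$.

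Let $\mathcal N_-(q)$ and $\mathcal N_+(p)$ consist of the functions in $\mathcal H^s$ vanishing on $(-\infty,q]$ and on $[p,\infty)$ respectively. A smooth partition of unity shows that for $p<q$, the sum $\mathcal N_-(q)+\mathcal N_+(p)$ is the space of functions vanishing on $[p,q]$. For $p>q$ it is the whole space. In both cases it is closed.

Since $m>1$, the sum $H_k^\perp+H_{k+1}^\perp=\mathcal N_-(k)+\mathcal N_+(k+1-m)$ is closed. Therefore

$$\sum_{k=i}^j(H_k\cap H_{k+1})^\perp=\mathcal N_-(i)+\mathcal N_+(j+1-m).$$

This is closed unless $j-i=m-1$. If $m$ is not an integer, no such block exists. If it is, the block $i=1$, $j=m$ occurs in both Theorem 4.1 and Theorem 5.1. By Proposition 2.1 and translation, it remains to show that $\mathcal N=\mathcal N_-(0)+\mathcal N_+(0)$ is closed exactly when $\nu$ is not an integer.

If $\nu$ is not an integer, extension by zero is bounded from $\mathcal H_0^s(0,\infty)$, with the restriction norm, into $\mathcal H^s(\mathbb R)$ (McLean [12], Theorem 3.33). Each $w_1\in\mathcal N_-(0)$ is a limit of test functions supported in $(0,\infty)$. So for $w_2\in\mathcal N_+(0)$,

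$$\|w_1\|_{\mathcal H^s(\mathbb R)}\le\kappa\|w_1\|_{\mathcal H^s(0,\infty)}\le\kappa\|w_1+w_2\|_{\mathcal H^s(\mathbb R)}$$

with $\kappa$ depending only on $s$. Thus $\mathcal N$ is closed.

If $\nu$ is an integer, let $w$ be a test function equal to $t^\nu$ near $0$. A functional annihilating $\mathcal N$ is a distribution in $\mathcal H^{-s}$ supported at $0$. It is therefore a combination of the $\delta^{(l)}$ with $l<\nu$, and it annihilates $w$. So $w\in\overline{\mathcal N}$.

If $w$ were in $\mathcal N$, then $w\chi_{(0,\infty)}$ would belong to $\mathcal H^s$. But the modulus of its Fourier transform is asymptotic to a positive multiple of $|\lambda|^{-\nu-1}$, and $|\lambda|^{2s-2\nu-2}=|\lambda|^{-1}$ is not integrable at infinity. Hence $\mathcal N$ is not closed.

Q.E.D.
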